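# Paying for Corruption on Arrival: A Direct Proof That Certified Corruption Budgets Are Valid

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard that can be rigged should report how much rigging each of its claims survives. Khosravi and Huo (2026) compute such a number by betting, and their main theorem states that it is valid at all times against three classes of attackers. Their proof builds an auxiliary wealth for each class and compares it with the observed wealth. We prove the full theorem more directly, by deducting the cost of each corrupted record when it arrives. After the deduction, the record is worth at most a tie under the insertion cost and at most a loss under the replacement cost. Against both online classes, the process that defines a false certificate is then itself a supermartingale. The offline case follows by multiplying the same bounds. The calculation also determines the smallest valid costs for a grid of bets, and it shows that claims about an average lead need no separate construction. One inserted record shows that the offline guarantee does not extend to arbitrary data-dependent bets.

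## 1 Introduction

Rankings of AI models are built from votes and test items that interested parties can tamper with. Because the standings are public, the tampering can be timed. A reader therefore needs to know how many bad records it would take to explain an apparent advantage.

Khosravi and Huo (2026), henceforth KH, answer with a *corruption tolerance* $\widehat B_t$. Their main theorem (KH, Theorem 5.1) concerns a model that has no advantage. It bounds by $\alpha$ the probability that the tolerance ever reaches the true number $N_t$ of corrupted records.

Their proof, the only earlier one we know, asks how much a corrupted record gained over what it displaced. That question needs a counterfactual wealth, and the right counterfactual depends on the attacker. We ask what the record is worth once its cost has been paid. This has an upper bound that depends neither on the hidden value nor on whether the record was inserted or replaced.

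**Contributions.** (i) We prove KH's validity theorem at full strength from this one bound, with no auxiliary wealth for online attackers (Appendix A.2). The remaining results are by-products, and that proof does not use them. (ii) We characterize the costs that are valid at every level. (iii) We show that the same tolerance certifies the lead claim. (iv) We give a negative answer to KH's open question on offline attackers and data-dependent bets.

## 2 Problem Formulation

We use the formal model of KH (Appendix B.1).

### 2.1 Records

Record $t$ compares two models and has an observed outcome $W_t\in[0,1]$. The values $1$, $\frac12$ and $0$ are a win, a tie and a loss for the first model. The indicator $C_t$ marks a *corrupted* record, and $I_t\le C_t$ marks an *inserted* one. A corrupted record that was not inserted is *replaced*. The count $N_t=\sum_{s\le t}C_s$ is unobserved and unrestricted.

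### 2.2 Three classes of attackers

- **Value-dependent attackers ($\mathsf V$).** A filtration $(\mathcal G_t)$ carries the history, including the attacker's randomization. The variables $W_t$, $C_t$ and the uncorrupted value $X_t\in[0,1]$ are $\mathcal G_t$-measurable, and $I_t$ is $\mathcal G_{t-1}$-measurable. If $C_t=0$ then $W_t=X_t$. By convention, $X_t=\frac12$ if $I_t=1$.
- **Predictable attackers ($\mathsf P$).** These are the members of $\mathsf V$ for which $C_t$ is $\mathcal G_{t-1}$-measurable.
- **Offline attackers ($\mathsf O$).** The uncorrupted values form a sequence $X_1,X_2,\dots$ in $[0,1]$ whose law the attacker cannot affect, and $\mathcal G_u=\sigma(X_1,\dots,X_u)$. The attacker may read the whole sequence before choosing $(W_t,C_t,I_t)_{t\ge1}$. With $h(t)=\sum_{s\le t}(1-I_s)$, it must respect $W_t=X_{h(t)}$ whenever $C_t=0$.

We call $\mathsf P$ and $\mathsf V$ *online*. In every class write $\mu_t=\mathbb E[X_t\mid\mathcal G_{t-1}]$. The null hypothesis is

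$$H_0:\qquad \mu_t\le\tfrac12\quad\text{almost surely, for every }t.$$

For online attackers KH impose this only on $\{I_t=0\}$. The two versions agree, because $\mu_t=\frac12$ on $\{I_t=1\}$.

### 2.3 Corruption tolerance

**Definition 2.1 (KH).** A tolerance is a sequence $\widehat B_t\in\{-1,0,1,\dots\}$ computed from $W_1,\dots,W_t$. It is *valid at level* $\alpha\in(0,1)$ against a class if, whenever the attacker is in that class and $H_0$ holds,

$$\mathbb P(\exists\,t\ge1:\ \widehat B_t\ge N_t)\le\alpha .$$

This protects the *edge claim*, that $H_0$ fails. The *lead claim* at time $t$ is that the margin $\Delta_t=\sum_{s\le t}(\mu_s-\frac12)$ is positive. For offline attackers the relevant margin is $\Delta_{h(t)}$.

## 3 Related Work

The model, the tolerance, its two costs and Theorem 5.1 are due to KH. Like theirs, our proof rests on bounded betting factors and the inequality of Ville (1939). Our offline step is their comparison, derived from the bound that we also use online.

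**Robust tests normalize each factor.** Waudby-Smith and Ramdas (2024) develop betting on bounded means. Building on the clipped likelihood ratio of Huber (1965), Saha and Ramdas (2024) divide every factor by a normalizer that makes the product a supermartingale under per-step contamination. We apply the same principle with a divisor that is used only at corrupted records. The bookkeeping resembles the multiplicative penalty per mistake of Littlestone and Warmuth (1994).

**Average means have standard tools.** The negation of the lead claim is a weak null in the sense of Choe and Ramdas (2024). Bounding a product of linear factors through the average of their means goes back at least to Hoeffding (1963). Waudby-Smith and Ramdas (2024) and Clerico (2024, Proposition 2) show that betting factors dominate Hoeffding's exponential factors. Theorem 5.3 carries these ideas over to corruption costs.

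## 4 Method: Charging Each Record on Arrival

### 4.1 The tolerance

Fix caps $\bar\lambda_1,\dots,\bar\lambda_m\in(0,2)$ and weights $w_k>0$ with $\sum_kw_k\le1$. Gambler $k$ picks a bet $\lambda_{k,t}\in[0,\bar\lambda_k]$ as a function of $W_1,\dots,W_{t-1}$. An outcome $x\in[0,1]$ multiplies its wealth by

$$f_{k,t}(x)=1+\lambda_{k,t}\big(x-\tfrac12\big)\in\big[1-\bar\lambda_k/2,\ 1+\bar\lambda_k/2\big].\tag{1}$$

The bets are *constant* if $\lambda_{k,t}=\bar\lambda_k$, and we then write $f_k$. Each gambler has a cost $c_k>0$. KH's insertion and replacement costs are

$$c_{\rm ins}(\bar\lambda_k)=\log(1+\bar\lambda_k/2),\qquad c_{\rm rep}(\bar\lambda_k)=\log\frac{1+\bar\lambda_k/2}{1-\bar\lambda_k/2}.$$

Their tolerance is

$$\widehat B_t=\max\{b\in\{0,1,\dots\}:\Phi_t(b)\ge1/\alpha\},\qquad \Phi_t(b)=\sum_kw_k\,e^{-bc_k}\prod_{s\le t}f_{k,s}(W_s),\tag{2}$$

with $\max\emptyset=-1$.

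### 4.2 Charged factors

Define the *charged factor* $F_{k,t}=e^{-c_kC_t}f_{k,t}(W_t)$ and the *charged wealth*

$$S_t=\sum_kw_k\prod_{s\le t}F_{k,s}=\Phi_t(N_t).$$

Since $\Phi_t$ is decreasing,

$$\widehat B_t\ge N_t\iff S_t\ge1/\alpha.\tag{3}$$

The platform cannot compute $S_t$. For online attackers, however, $S_t$ is $\mathcal G_t$-measurable, which is all that the proof requires.

## 5 Theoretical Guarantees

### 5.1 Validity against all three classes

**Theorem 5.1 (Validity; KH, Theorem 5.1).** *For every $\alpha\in(0,1)$, the tolerance of Eq. (2) is valid at level $\alpha$*

*(a) against $\mathsf P$, with the insertion cost;*

*(b) against $\mathsf V$, with the replacement cost;*

*(c) against $\mathsf O$, with the replacement cost and constant bets.*

Parts (a) and (b) allow all the data-dependent bets of Section 4.1. Once it has paid the insertion cost, an attacker can do no better than to write a tie, which is useless if it must act before seeing the outcome. Once it has paid the replacement cost, it can do no better than to write a loss, which is useless even after seeing the outcome.

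### 5.2 The costs are exact for every gambler

**Theorem 5.2 (Sharpness).** *Take constant bets and arbitrary fixed costs $c_k>0$. The tolerance of Eq. (2) is valid at every level against $\mathsf P$ if and only if $c_k\ge c_{\rm ins}(\bar\lambda_k)$ for all $k$. It is valid at every level against $\mathsf V$ if and only if $c_k\ge c_{\rm rep}(\bar\lambda_k)$ for all $k$, and likewise for $\mathsf O$.*

KH (Theorem 5.2) prove necessity for one bet by a random-walk analysis, which also yields explicit failure probabilities. The qualitative statement needs only the mean of one charged factor, and it then holds for a whole grid.

### 5.3 The lead claim needs no second wealth

For the lead claim KH introduce a second tolerance $\widehat B^Z_t$. It is Eq. (2) with the factors $z_k(x)=\exp\{\gamma_k(x-\frac12)-\gamma_k^2/8\}$, where $\gamma_k\in(0,4)$. Its insertion cost is $\gamma_k/2-\gamma_k^2/8$ and its replacement cost is $\gamma_k$.

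**Theorem 5.3 (Lead claim).** *Take constant bets, and do not assume $H_0$. The tolerance of Eq. (2) satisfies*

$$\mathbb P(\exists\,t\ge1:\ D_t\le0\text{ and }\widehat B_t\ge N_t)\le\alpha$$

*in each of the following cases:*

*(a) class $\mathsf P$, the insertion cost and $D_t=\sum_{s\le t}(1-C_s)(\mu_s-\frac12)$, which equals $\Delta_t$ if the attacker only inserts;*

*(b) class $\mathsf V$, the replacement cost and $D_t=\Delta_t$;*

*(c) class $\mathsf O$, the replacement cost and $D_t=\Delta_{h(t)}$.*

*Moreover, if $\bar\lambda_k=2\tanh(\gamma_k/2)$ and the two tolerances use the same weights and type of cost, then $\widehat B^Z_t\le\widehat B_t$ on every stream.*

The validity statements of KH's Theorem 5.7 follow. Their edge tolerances can also be read as lead tolerances. For Llama-3-70B over Llama-3-8B, their Arena analysis certifies the edge claim against 2,056 forged votes and the lead claim against 1,940. By part (a), the first number serves for both.

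### 5.4 Offline attackers can steer a gambler

**Proposition 5.4 (One insertion suffices).** *Take one gambler with weight one and any cap $\bar\lambda\in(0,2)$. There is a data-dependent betting rule with the following property. For every cost $c>0$ and level $\alpha$, an attacker in $\mathsf O$ that inserts one record into independent $\mathrm{Bern}(\frac12)$ values makes $\widehat B_t\ge N_t$ at some time, with probability one.*

Theorem 5.1(c) therefore cannot be extended to all the bets allowed in (a) and (b), a case that KH leave open (Appendix D.4). Particular data-dependent rules may still be valid.

All proofs are in Appendix A.

## 6 Conclusion and Discussion

A charged corrupted record is no better than a tie or a loss, depending on the cost. This fact proves KH's validity theorem, and the resulting bound on a conditional mean also gives the lead guarantee. Appendix B compares the two proofs step by step. We do not revisit KH's growth rates, optimal attacks, simultaneous certificates or experiments.

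## A Proofs

### A.1 One classical fact

**Lemma A.1 (Ville's inequality for products).** *Let $E_{k,t}\ge0$ be bounded and $\mathcal G_t$-measurable, with $\mathbb E[E_{k,t}\mid\mathcal G_{t-1}]\le1$. Then $M_t=\sum_kw_k\prod_{s\le t}E_{k,s}$ satisfies $\mathbb P(\exists\,t\ge0:M_t\ge1/\alpha)\le\alpha$.*

*Proof.* The process $M$ is a nonnegative supermartingale with $M_0\le1$. If $\tau$ is the first time at which $M_t\ge1/\alpha$, then $\mathbb P(\tau\le n)\le\alpha\,\mathbb E M_{\tau\wedge n}\le\alpha$. Let $n\to\infty$. $\square$

### A.2 Proof of Theorem 5.1

By Eq. (3), we must show that $S$ reaches $1/\alpha$ with probability at most $\alpha$. An uncorrupted record pays no charge. For a corrupted record, Eq. (1) gives

$$F_{k,t}\le e^{-c_k}(1+\bar\lambda_k/2)=\begin{cases}1&\text{with the insertion cost,}\\ 1-\bar\lambda_k/2&\text{with the replacement cost.}\end{cases}\tag{4}$$

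Again by Eq. (1), the second number is at most every value of $f_{k,t}$ on $[0,1]$.

*(a)* We have $F_{k,t}\le C_t+(1-C_t)f_{k,t}(X_t)$. Since $C_t$ and the bet are $\mathcal G_{t-1}$-measurable,

$$\mathbb E[F_{k,t}\mid\mathcal G_{t-1}]\le1+\lambda_{k,t}(1-C_t)(\mu_t-\tfrac12).\tag{5}$$

Under $H_0$ this is at most $1$, so Lemma A.1 applies to $S$.

*(b)* We have $F_{k,t}\le f_{k,t}(X_t)$ whether or not the record is corrupted. Hence

$$\mathbb E[F_{k,t}\mid\mathcal G_{t-1}]\le1+\lambda_{k,t}(\mu_t-\tfrac12).\tag{6}$$

Under $H_0$, Lemma A.1 again applies to $S$.

*(c)* Likewise $F_{k,s}\le1$ at inserted records and $F_{k,s}\le f_k(X_{h(s)})$ at all others. Multiplying gives

$$S_t\le\sum_kw_k\prod_{u\le h(t)}f_k(X_u).\tag{7}$$

Under $H_0$ the factors $f_k(X_u)$ have conditional means $f_k(\mu_u)\le1$. By Lemma A.1, with probability at least $1-\alpha$ the right side is below $1/\alpha$ for all possible values of $h(t)$ at once. $\square$

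### A.3 Proof of Theorem 5.2

Raising a cost can only lower $S_t$, so sufficiency follows from Theorem 5.1.

For necessity, let the uncorrupted values be independent $\mathrm{Bern}(\frac12)$, and suppose that some $c_k$ is too small.

- If $c_k<c_{\rm ins}(\bar\lambda_k)$, overwrite every record by a win. This attacker is in $\mathsf P$, and every $F_{k,t}$ equals $\rho=(1+\bar\lambda_k/2)e^{-c_k}>1$.
- If $c_k<c_{\rm rep}(\bar\lambda_k)$, overwrite every loss by a win. This attacker is in both $\mathsf V$ and $\mathsf O$. The factors $F_{k,1},F_{k,2},\dots$ are independent, with mean
$$\rho=\tfrac12(1+\bar\lambda_k/2)(1+e^{-c_k})>\tfrac12(1+\bar\lambda_k/2)+\tfrac12(1-\bar\lambda_k/2)=1.$$

In both cases $\mathbb ES_t\ge w_k\rho^t$, and $S_t$ does not depend on $\alpha$. By Eq. (3), validity at every level would give $\mathbb P(S_t\ge y)\le1/y$ for all $y>1$. Since $S_t\le2^t$,

$$w_k\rho^t\le\mathbb ES_t\le1+\int_1^{2^t}\frac{dy}{y}=1+t\log2 .$$

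This is false for large $t$. $\square$

### A.4 Proof of Theorem 5.3

*(a, b)* The increment $d_t=D_t-D_{t-1}$ is $\mathcal G_{t-1}$-measurable. Eqs. (5) and (6) do not use $H_0$, and they give

$$\mathbb E[F_{k,t}\mid\mathcal G_{t-1}]\le1+\bar\lambda_kd_t\le e^{\bar\lambda_kd_t}.$$

Apply Lemma A.1 to $E_{k,t}=e^{-\bar\lambda_kd_t}F_{k,t}$. Whenever $D_t\le0$,

$$M_t=\sum_kw_ke^{-\bar\lambda_kD_t}\prod_{s\le t}F_{k,s}\ge S_t,$$

and Eq. (3) finishes the argument.

*(c)* The right side of Eq. (7) is the charged wealth of the unattacked stream at time $h(t)$. So the event in (c) implies the event in (b) for that stream, which has probability at most $\alpha$.

*The comparison.* Drop the index $k$, and put $r=e^{-\gamma^2/8}\cosh(\gamma/2)$. Then $r\le1$, since $\cosh y\le e^{y^2/2}$. For $x\in[0,1]$, convexity gives

$$z(x)\le e^{-\gamma^2/8}\big(xe^{\gamma/2}+(1-x)e^{-\gamma/2}\big)=r\,f(x).$$

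For $\bar\lambda=2\tanh(\gamma/2)$ we have $\gamma=c_{\rm rep}(\bar\lambda)$ and $\gamma/2-\gamma^2/8=c_{\rm ins}(\bar\lambda)+\log r$. Thus either cost $c^Z$ of the second tolerance and the matching cost $c$ satisfy $c^Z\ge c+\log r$. For $0\le b\le t$ it follows that

$$e^{-bc^Z}\prod_{s\le t}z(W_s)\le r^{\,t-b}e^{-bc}\prod_{s\le t}f(W_s)\le e^{-bc}\prod_{s\le t}f(W_s).\tag{8}$$

Because $z\le e^{c^Z}$, the left side is at most $1$ when $b\ge t$, so $\widehat B^Z_t<t$. If $\widehat B^Z_t\ge0$, take $b=\widehat B^Z_t$ and sum Eq. (8) with the weights $w_k$. This gives $\Phi_t(b)\ge1/\alpha$, that is, $\widehat B_t\ge\widehat B^Z_t$. The case $\widehat B^Z_t=-1$ is trivial. $\square$

### A.5 Proof of Proposition 5.4

The gambler bets $0$ until it has observed a tie, and $\bar\lambda$ from then on. Choose $n$ with $(1+\bar\lambda/2)^n\ge e^c/\alpha$. The uncorrupted sequence contains no ties, and almost surely it contains $n$ consecutive wins. The attacker inserts one tie immediately before the first such run. At the end of the run, $N_t=1$ and $S_t=e^{-c}(1+\bar\lambda/2)^n\ge1/\alpha$. By Eq. (3), $\widehat B_t\ge N_t$. $\square$

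## B Additional Discussion

KH's proof of Theorem 5.1 is already elementary, and both proofs end with Ville's inequality. The table lists what the present argument removes before that point. Its last two rows concern the companion theorems.

| Step | KH (Appendix B) | This paper |
|---|---|---|
| Reaching a threshold event | A reduction lemma with a domination hypothesis | The equivalence in Eq. (3) |
| Auxiliary wealths | Three, one per class | None online, and the unattacked wealth offline |
| Pathwise comparisons of wealths | Three | One, in (c) |
| Bound for a corrupted record | A ratio of factors, treated by class and by type of corruption | Eq. (4) |
| Data-dependent bets in (b) | Monotonicity of $(1+x/2)/(1-x/2)$ | No extra step |
| No cost below $c_{\rm rep}$ is valid at every level | Strong law, recurrence, an exponential martingale and an overshoot bound | One mean and one tail integral |
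| Lead claim | A second wealth with new costs, Hoeffding's lemma and three more comparisons | $1+x\le e^x$, applied to Eqs. (5) and (6) |
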